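# High-dimensional sparsity-adaptive segmentation at the minimax rate by bottom-up partial merging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the mean of a high-dimensional data sequence can be estimated when it has many change-points, each affecting its own unknown set of series. The minimax rate is obtained up to constants for every length, dimension and list of sparsities, under both sub-Gaussian and heavy-tailed noise. It is attained adaptively, in nearly linear time, by a bottom-up algorithm that merges neighboring blocks in some series and separates them in others. No condition is placed on the spacing or size of the changes, and the algorithm satisfies an oracle inequality for every mean matrix. In contrast, fitting one common segmentation and estimating the series separately can both miss the rate, by a polynomial factor under heavy tails. A convex program extends the sub-Gaussian oracle inequality to every submodular description of which series tend to change together.

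## 1 Introduction

In a large panel of time series, some events move nearly every component and others move only a few. The panel as a whole may then change very often, even if each series changes rarely. We study the model

$$X_{it}=F_{it}+\varepsilon_{it},\qquad i\in[p]=\{1,\dots,p\},\quad t=1,\dots,n .$$

The change-points of $F$ are the times $0<\eta_1<\dots<\eta_N<n$ at which the set $\Omega_\ell=\{i:F_{i,\eta_\ell}\ne F_{i,\eta_\ell+1}\}$ is nonempty. Their sparsities are $\mathcal S_\ell=|\Omega_\ell|$. We measure error by the unnormalized Frobenius norm and consider two classes of noise, each with an associated function $L$.

- **(G)** $E\exp\langle U,\varepsilon\rangle\le\exp(\sigma^2\|U\|^2/2)$ for all $U\in\mathbb R^{p\times n}$. Here $L(x)=\log(ex)$. Dependence over time and across series is allowed.
- **(M)** The entries of $\varepsilon$ are independent and centered, with $E|\varepsilon_{it}|^q\le\sigma^q$ for some $q>2$. Here $L(x)=x^{2/q}$.

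Our starting point is Maeng, Wang and Fryzlewicz (2026). They extend bottom-up segmentation (Fryzlewicz, 2018; see also Acharya et al., 2016) to panels with frequent changes of varying sparsity. Their theory rests on a bound for the squared error of the fitted mean, of order $p+N\log n\,\max_\ell\{\mathcal S_\ell\log n\wedge(p+\log n)\}$. This raises two questions. What is the best possible dependence on the sparsities? Can a fast bottom-up method achieve it?

Optimality theory for sparse changes has mostly concerned detecting and locating a change that is strong relative to its distance from the other change-points (Wang and Samworth, 2018; Liu et al., 2021; Pilliat et al., 2023; Moen et al., 2023). It does not give the risk of estimating $F$. For Gaussian noise and $p=1$, that risk is known (Fan and Guan, 2018; Gao et al., 2020).

For panels, the natural estimator penalizes both the change times and the affected series (Pickering, 2016). With a suitable penalty, the theory of Birgé and Massart (2001) covers its exact minimizer under Gaussian noise, but the exact dynamic program is exponential in $p$. Tickle et al. (2021) give a fast substitute, with guarantees for a single change.

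Our main contributions are as follows.

1. We show that the minimax risk is of order $\sigma^2R(F)$, where
$$R(F)=p+\sum_{\ell=1}^N\mathcal S_\ell\,L\Big(\frac p{\mathcal S_\ell}\Big)+(N+1)\,L\Big(\frac{np}{N+1}\Big).\tag{1}$$
Each change pays for its own sparsity, and there is no factor for the depth of a merge tree.
2. We attain (1) in nearly linear time, without knowing $N$ or the sparsities, through an oracle inequality valid for every $F$. To our knowledge, no polynomial-time estimator was known to do this, even for independent Gaussian noise.
3. We show that no common segmentation of the series can attain (1), and neither can series-by-series estimation.
4. Under (G), we obtain a polynomial-time oracle inequality in which a change costs $|\Omega_\ell|+\Lambda(\Omega_\ell)+\log n$, for any nondecreasing submodular code length $\Lambda$.

Section 2 describes the algorithm and Section 3 states the results. Appendix A contains the main proofs, and Appendix B treats structured panels.

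## 2 Methodology

We take $n\ge2$ to be a power of two. For other $n$, append columns of zeros. This at most doubles $n$, adds at most one change-point and preserves (G) and (M), so only the constants in Theorems 2 and 4 are affected.

### 2.1 Segmentations and windows

A *segmentation* $\tau=(\tau_1,\dots,\tau_p)$ gives each series a set of cuts $\tau_i\subseteq\{1,\dots,n-1\}$. A cut at $t$ separates observations $t$ and $t+1$. The *load* of $t$ is $S_t(\tau)=\#\{i:t\in\tau_i\}$, and $N(\tau)$ is the number of times with positive load. The orthogonal projection $P_\tau$ averages each series over its own segments. For a matrix $G$, let $\tau^G$ be the segmentation given by its jumps.

Write $(a,b]=\{a+1,\dots,b\}$. A *window* of scale $h\in\{1,2,4,\dots,n/2\}$ and center $v\in\{h,2h,\dots,n-h\}$ is the interval $W=(v-h,v+h]$. Its *interior* is $W^\circ=\{t:|t-v|<h\}$. There are fewer than $2n$ windows. The CUSUM of $y\in\mathbb R^n$ on $W$ is

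$$y_W=\langle y,\psi_W\rangle,\qquad \psi_W=(2h)^{-1/2}\big(1_{(v-h,v]}-1_{(v,v+h]}\big),$$

and $X_{iW}$ denotes the CUSUM of series $i$. Series $i$ is *uncut* in $W$ if $\tau_i\cap W^\circ=\emptyset$.

### 2.2 Partial merging

Fix thresholds $\gamma_1\ge\dots\ge\gamma_p>0$ and $\beta_1\ge\dots\ge\beta_n>0$, and put $\Gamma(s)=\sum_{j\le s}\gamma_j$ and $B(m)=\sum_{j\le m}\beta_j$. We assume that

$$\Gamma(s)\le\kappa s\gamma_s\quad\text{for all }s\in[p].\tag{2}$$

**Algorithm 1 (one sweep, with gate $b>0$).** Start with no cuts. Visit the windows in increasing order of scale, and from left to right within a scale. At window $W$:

1. Rank the values $X_{iW}^2$ of the series currently uncut in $W$ as $u_1\ge u_2\ge\cdots$.
2. Let $k$ be the largest $j$ with $u_j\ge8\Gamma(j)/j$, or $k=0$ if there is none.
3. If $u_1+\dots+u_k>8b$, cut these $k$ series at the time in $W^\circ$ with the largest current load. Break ties toward the center.

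Call the final segmentation $\tau^{(b)}$.

The two halves of a window are thus merged only in the series that remain uncut. Step 2 is a step-up rule in the style of Abramovich et al. (2006), and responds both to one large CUSUM and to many moderate ones. Scanning from fine to coarse while skipping what has already been detected follows Pilliat et al. (2023), except that we skip series rather than windows.

The placement in Step 3 is the new ingredient. Series that share a change-point but have different jump sizes become significant at different scales. Sending each batch to the busiest available time lets weak series use locations found by strong ones.

### 2.3 Signal estimation

Define

$$\operatorname{pen}(\tau)=\sum_t\Gamma(S_t(\tau))+B(N(\tau)).$$

Run Algorithm 1 for each $b\in\{\beta_1,\beta_1/2,\beta_1/4,\dots\}$ with $b\ge\beta_n$. Among the outputs, let $\hat\tau$ minimize $\|X-P_\tau X\|^2+K\operatorname{pen}(\tau)$, where $K$ is an absolute constant fixed in the proof of Theorem 1. The estimator is $\hat F=P_{\hat\tau}X$.

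### 2.4 Computational complexity

All CUSUMs are computed in $O(np)$ operations. Keeping one flag per series and dyadic block decides in constant time whether a series is uncut. With sorting and the search for the busiest time, a sweep costs $O(np\log(2p)+n\log n)$.

For the thresholds in (3) below, there are $O(\log\log(2n))$ sweeps under (G), and boundedly many if $p\ge n^\alpha$ for a fixed $\alpha>0$. Under (M) there are $O(\log n)$ sweeps.

## 3 Theoretical results

The first result is deterministic. The noise enters through the nonnegative quantities

$$e_W=\max_{A\subseteq[p]}\Big\{\sum_{i\in A}\varepsilon_{iW}^2-\Gamma(|A|)\Big\},\qquad \xi=\max_{T\subseteq[n-1]}\Big\{\sum_{W:W^\circ\cap T\ne\emptyset}e_W-B(|T|)\Big\},\qquad \zeta=n\sum_i\bar\varepsilon_i^{\,2},$$

where $\bar\varepsilon_i$ is the average of row $i$.

**Theorem 1.** *Assume (2). There is a constant $C$, depending only on $\kappa$, such that for all matrices $F$, $\varepsilon$ and $G$,*

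$$\|\hat F-F\|^2+\operatorname{pen}(\hat\tau)\le C\big\{\|G-F\|^2+\operatorname{pen}(\tau^G)+\Gamma(p)+\beta_1+\xi+\zeta\big\}.$$

A jump is visible at about $\log n$ scales, and bounding the scales separately loses that factor. The proof avoids this loss in two steps. The energy of a step function concentrates at scales comparable to the distances between its jumps (Lemma 2). Across the panel, the cost of those scales telescopes by submodularity (Lemma 3).

We now take

$$\gamma_j=c\,\sigma^2L(p/j),\qquad\beta_j=c\,\sigma^2L(np/j).\tag{3}$$

**Theorem 2.** *Assume (G) and $c\ge288$, or assume (M) and that $c$ exceeds a constant depending only on $q$. Then for every $F\in\mathbb R^{p\times n}$,*

$$E\|\hat F-F\|^2\le C\inf_{G\in\mathbb R^{p\times n}}\big\{\|G-F\|^2+\sigma^2R(G)\big\},$$

*where $C$ depends only on $c$ and, under (M), on $q$.*

The infimum covers means that are only approximately piecewise constant, and changes that are only approximately sparse.

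The bound also controls localization within each series. Let $\Delta_{i\eta}$ be the jump of series $i$ at $\eta\in\tau_i^F$. Let $r_{i\eta}$ be the smaller of the distances from $\eta$ to $\hat\tau_i$ and from $\eta$ to the other points of $\tau_i^F\cup\{0,n\}$. The fit is constant on $(\eta-r_{i\eta},\eta+r_{i\eta}]$, so its squared error there is at least $r_{i\eta}\Delta_{i\eta}^2/2$. These intervals cover each entry at most twice, which gives

$$\sum_{i}\sum_{\eta\in\tau_i^F}\Delta_{i\eta}^2\,r_{i\eta}\le4\|\hat F-F\|^2 .$$

For $2\le N<n$ and integers $p\ge s_1\ge\dots\ge s_N\ge1$, let $\mathcal F$ be the class of matrices with at most $N$ change-points whose $\ell$th largest sparsity is at most $s_\ell$. Let $R(\mathcal F)$ be (1) evaluated at $s_1,\dots,s_N$. The *worst-case risk* of an estimator is the supremum of its expected squared error over $F\in\mathcal F$ and over the noise class, (G) or (M).

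**Theorem 3.** *There is $c'>0$, absolute under (G) and depending only on $q$ under (M), such that the following hold.*

*(a) Every estimator has worst-case risk at least $c'\sigma^2R(\mathcal F)$.*

*(b) Every estimator $P_\tau X$ with a data-dependent common segmentation $\tau_1=\dots=\tau_p$ has worst-case risk at least $c'\sigma^2Np$.*

*(c) If all $s_\ell=s$, every estimator whose $i$th row depends only on the $i$th row of $X$ has worst-case risk at least $c'\sigma^2NsL(n/N)$.*

*Under (G), independent $N(0,\sigma^2)$ noise suffices in all three parts.*

Since $x\mapsto xL(M/x)$ increases on $[1,M]$, Theorems 2 and 3(a) show that the minimax risk is of order $\sigma^2R(\mathcal F)$. The single estimator $\hat F$ attains it over all these classes.

Under (G), the last two terms of (1) have the form known for matrices that are themselves doubly sparse (Cai et al., 2022; Li et al., 2022). Here that structure belongs to the differences of $F$, which are not orthogonal coordinates. Under (M), the term $s(p/s)^{2/q}$ is the sparse-vector rate of Comminges et al. (2021).

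For an example, take $N=p$ and $n=p^2$. Under (M) with $q=8$ and $s=p^{3/4}$, the minimax rate is $\sigma^2p^{29/16}$, whereas (b) and (c) both give $\sigma^2p^2$. Under (G) with $s\asymp p/\log p$, both kinds of estimator lose a factor $\log p/\log\log p$.

Part (b) applies to the estimator of Maeng et al. (2026), and its proof shows that the sparse branch of their Theorem 1 cannot hold as stated. With $p=n$, $N=\lfloor\log n\rfloor$ and $\mathcal S_\ell=1$, their bound is $O(p)$. For large jumps, the loss is at least $(1-o(1))Np$ with probability tending to one, because every cut also fits noise in the unaffected series. Theorem 2 recovers and sharpens the adaptivity they sought.

Finally, suppose that some sets of series are more plausible than others. Call $g:2^{[p]}\to[0,\infty)$ a *polymatroid function* if $g(\emptyset)=0$, $g$ is nondecreasing, and $g(A\cup A')+g(A\cap A')\le g(A)+g(A')$ for all $A,A'$.

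**Theorem 4.** *Assume (G). Let $\Lambda$ be a polymatroid function with $\sum_{A\ne\emptyset}e^{-\Lambda(A)}\le1$. There is an estimator $\hat F^\Lambda$, computable in polynomial time given an oracle for the values of $\Lambda$, such that for every $F$,*

$$E\|\hat F^\Lambda-F\|^2\le C\inf_G\Big\{\|G-F\|^2+\sigma^2\Big[p+\log n+\sum_\ell\big(|\Omega_\ell|+\Lambda(\Omega_\ell)+\log n\big)\Big]\Big\}.$$

*Here the $\Omega_\ell$ are the affected sets of $G$, and $C$ is an absolute constant.*

For instance, let the series be the leaves of a binary tree, such as a hierarchy of regions. Let $\Lambda(A)$ be $\log4$ times the number of vertices on the paths from the root to $A$. This is a coverage function, hence submodular. The summability condition holds because two bits per vertex give a prefix code. If the tree is balanced, a change within $s$ consecutive series costs only $O(s+\log(np))$.

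These results concern estimation. The presence of a dense change can be detected at lower signal strength than is needed to estimate it (Liu et al., 2021). We treat $\sigma$ and $q$ as known, have not optimized the constants, and make no claim about empirical performance.

## A Proofs

### A.1 Some useful lemmas

In Lemmas 1–5, $C$ denotes absolute constants, and $F$ and $\varepsilon$ are fixed. For $u\in\mathbb R^p$, write $u(A)=\sum_{i\in A}u_i$.

**Lemma 1.** *For $y\in\mathbb R^n$ and any interval $I$,*

$$\text{(a)}\ \ \sum_Wy_W^2\le24\|y\|^2,\qquad\qquad\text{(b)}\ \ V(I):=\sum_{t\in I}(y_t-\bar y_I)^2\le C\sum_{W\subseteq I}y_W^2 .$$

**Proof.** (a) The $\psi_Q$ for which the window $Q$ is a dyadic interval form, with the constant vector, the Haar basis. If $Q$ has smaller scale than $W$, then $\langle\psi_Q,\psi_W\rangle=0$.

Suppose the scale of $Q$ is $2^k$ times that of $W$, with $k\ge0$. Then $|\langle\psi_Q,\psi_W\rangle|$ equals $2^{-k/2}$ if $W$ is centered at the center of $Q$, equals $2^{-k/2}/2$ if $W$ is centered at an endpoint of $Q$, and vanishes otherwise. For fixed $k$, these entries sum to at most $2\cdot2^{-k/2}$ over $W$ and to at most $2^{-k/2}$ over $Q$. By Schur's test, their matrix has norm at most $\sqrt2\,2^{-k/2}$. The sum of these norms over $k$ is less than $\sqrt{24}$.

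(b) Split $I$ into maximal dyadic intervals $Q_1,\dots,Q_m$, from left to right. For some $k^*$,

$$|Q_1|<\dots<|Q_{k^*}|\ge|Q_{k^*+1}|>\dots>|Q_m|.$$

Put $Y=\sum_{W\subseteq I}y_W^2$. Parseval's identity gives $\sum_kV(Q_k)\le Y$.

For $k<k^*$, let $W_k$ be the window whose left half is $Q_k$. Its right half lies in $Q_{k+1}$, so

$$|Q_k|^{1/2}|\bar y_{Q_k}-\bar y_{Q_{k+1}}|\le\sqrt2|y_{W_k}|+V(Q_{k+1})^{1/2}=:a_k,\qquad\sum_ka_k^2\le6Y.$$

Hence $|Q_k|^{1/2}|\bar y_{Q_k}-\bar y_{Q_{k^*}}|\le\sum_{k\le l<k^*}2^{-(l-k)/2}a_l$. By Young's convolution inequality, the squares sum to at most $CY$. The indices $k>k^*$ are treated symmetrically. Finally,

$$V(I)\le\sum_k\big\{V(Q_k)+|Q_k|(\bar y_{Q_k}-\bar y_{Q_{k^*}})^2\big\}\le CY.\qquad\square$$

For a set of cuts $T$, put $\bar T=T\cup\{0,n\}$. For a window $W$ of scale $h$, define

$$\omega_W(T)=\max\Big\{\min\Big(\frac{|t-t'|}h,\frac h{|t-t'|}\Big)^{1/2}:\ t\in T\cap W^\circ,\ t'\in\bar T\setminus\{t\}\Big\}\in(0,1],$$

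and set $\omega_W(T)=0$ if $T\cap W^\circ=\emptyset$. The next lemma is a weighted relative of the Bernstein inequality for free-knot splines (Petrushev, 1988).

**Lemma 2.** *If all jumps of $y\in\mathbb R^n$ lie in $T$, then*

$$\sum_{W:W^\circ\cap T\ne\emptyset}\frac{y_W^2}{\omega_W(T)}\le C\|y\|^2 .$$

**Proof.** Lemma 1(a) handles the windows with $\omega_W\ge1/2$. Consider any other window in the sum, of scale $h$, and fix $t\in T\cap W^\circ$. Every point of $\bar T$ is at distance less than $h/4$ or more than $4h$ from $t$.

Let $t_-\le t\le t_+$ be the extreme points of the first kind, and put $H=(t_-,t_+]$, which may be empty. Let $I_-$ and $I_+$ be the segments of $T$ ending at $t_-$ and starting at $t_+$. Omit $I_-$ if $t_-=0$, and $I_+$ if $t_+=n$. Then

$$|H|<h/2,\qquad|I_\pm|>3h,\qquad W\subseteq I_-\cup H\cup I_+ .$$

Taking $t'$ to be an endpoint of one of these intervals gives $\omega_W^2\ge|H|/(2h)$ and $\omega_W^2\ge h/(2|I_\pm|)$.

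Put $m_H=|H|^{-1/2}\sum_{u\in H}|y_u|$, with $m_\emptyset=0$. Since $y$ is constant on $I_\pm$,

$$|y_W|\le\sum_\pm\Big(\frac{2h}{|I_\pm|}\Big)^{1/2}\|y1_{I_\pm}\|+\Big(\frac{|H|}{2h}\Big)^{1/2}m_H .$$

Therefore

$$\frac{y_W^2}{\omega_W}\le C\sum_\pm\Big(\frac h{|I_\pm|}\Big)^{1/2}\|y1_{I_\pm}\|^2+C\Big(\frac{|H|}h\Big)^{1/2}m_H^2 .$$

At each scale, a given $I_\pm$ or nonempty $H$ arises from boundedly many windows, because the center is within $2h$ of one of its endpoints. Summing the geometric series in $h$ leaves $C\|y\|^2+C\sum_Hm_H^2$, where the sum is over the distinct nonempty $H$ that arise.

Every segment adjacent to such an $H$ is longer than $6|H|$, and at least one exists. In one of them, let $E_H$ consist of the $|H|$ points whose distance from $H$ lies in $(|H|,2|H|]$. If $H\subsetneq H'$ share an endpoint, then $H'$ contains a segment adjacent to $H$, so $|H'|>6|H|$. Thus the sets $E_H$ attached to the same end of a segment are disjoint, and each point lies in at most two of the $E_H$.

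Let $y^*(u)$ be the largest average of $|y|$ over an interval containing $u$. On $E_H$ we have $y^*\ge m_H/(3|H|^{1/2})$. The Hardy–Littlewood inequality $\|y^*\|\le C\|y\|$ now gives $\sum_Hm_H^2\le18\|y^*\|^2\le C\|y\|^2$. $\square$

For a polymatroid function $g$ and $u\in[0,\infty)^p$, define

$$\mathcal P(g)=\{a\ge0:a(A)\le g(A)\text{ for all }A\},\qquad\operatorname{ex}_g(u)=\max_A\{u(A)-g(A)\}.$$

The Lovász extension of $g$ satisfies (Edmonds, 1970; see Bach, 2013)

$$\hat g(u):=\int_0^\infty g(\{i:u_i>\lambda\})\,d\lambda=\max_{a\in\mathcal P(g)}\langle a,u\rangle .$$

The second expression shows that $\hat g$ is subadditive. The first shows that $\hat g(u)=\hat g(u\wedge1)+\hat g((u-1)_+)$. We also use Edmonds' decomposition

$$u=a+r,\qquad a\in\mathcal P(g),\quad r\ge0,\quad r([p])\le\operatorname{ex}_g(u).\tag{A.1}$$

To obtain it, take a maximal $a\le u$ in $\mathcal P(g)$. The sets with $a(A)=g(A)$ are closed under union, and their union $A$ contains every $i$ with $a_i<u_i$. Hence $r([p])=u(A)-g(A)$.

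To cover Theorems 1 and 4 together, we allow fractional cuts $x\in[0,\infty)^{p\times(n-1)}$. Put $\operatorname{cost}_g(x)=\sum_t\hat g(x_{\cdot t})$. For $\theta$ uniform on $[0,1)$, systematic sampling (Madow, 1949) gives the segmentation

$$\tau_i(x,\theta)=\Big\{t:\Big\lfloor\theta+\sum_{u\le t}x_{iu}\Big\rfloor>\Big\lfloor\theta+\sum_{u<t}x_{iu}\Big\rfloor\Big\}.$$

If $x$ is the indicator matrix of a segmentation, this returns that segmentation for every $\theta$. If $x^G$ is the indicator matrix of $\tau^G$, then $\tau_i(x+x^G,\theta)=\tau_i(x,\theta)\cup\tau_i^G$.

For one series, the next lemma is akin to the linear size of a well-separated pair decomposition (Callahan and Kosaraju, 1995). We need it for arbitrary polymatroid costs shared between series.

**Lemma 3.** *Let $\tau=\tau(x,\theta)$, and let the vectors $u_W\in[0,\infty)^p$ not depend on $\theta$. Then*

$$E_\theta\sum_{i,W}\omega_W(\tau_i)u_{iW}\le C\{\operatorname{cost}_g(x)+g([p])\}+\sum_W\operatorname{ex}_g(u_W).$$

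**Proof.** By (A.1) and $\omega_W\le1$, we may assume that $u_W\in\mathcal P(g)$. Set $x_{i0}=x_{in}=1$, and $x_{it}=0$ outside $\{0,\dots,n\}$. For an integer interval $Q$, put

$$z_i(Q)=\min\Big(1,\sum_{t\in Q}x_{it}\Big)=P_\theta(\bar\tau_i\cap Q\ne\emptyset),\qquad\phi(Q)=\hat g(z(Q)).$$

For disjoint adjacent intervals $Q,Q'$, let $\pi_i(Q,Q')$ be the probability that $\bar\tau_i$ meets both. Put $w=z(Q)+z(Q')$. Then $z(Q\cup Q')=w\wedge1$, and inclusion–exclusion gives $\pi(Q,Q')=(w-1)_+$. Consequently

$$\hat g(\pi(Q,Q'))=\hat g(w)-\hat g(w\wedge1)\le\phi(Q)+\phi(Q')-\phi(Q\cup Q').\tag{A.2}$$

Define $\Phi_k=2^{-k}\sum_{a\in\mathbb Z}\phi((a,a+2^k])$. By (A.2), $\Phi_k$ is nonincreasing in $k$. It is nonnegative, and $\Phi_0\le\operatorname{cost}_g(x)+2g([p])$.

Let $\mathcal E_{iWl}$ be the event that some $t\in\tau_i\cap W^\circ$ and $t'\in\bar\tau_i$ satisfy $2^l\le|t-t'|<2^{l+1}$. If $W$ has scale $2^j$, then

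$$\omega_W(\tau_i)\le\sqrt2\sum_{l\ge0}2^{-|l-j|/2}1(\mathcal E_{iWl}).\tag{A.3}$$

Fix $j$ and $l$. Partition $\mathbb Z$ into blocks of length $2^{l+2}$, with a uniformly random shift independent of $\theta$. Divide each block into cells of length $2^{j\wedge l}$. For a cell $Q$, let $Q^-$ and $Q^+$ be the parts of its block to its left and right.

A pair $t,t'$ as above always lies in different cells, and lies in one block with probability at least $1/2$. Hence

$$P_\theta(\mathcal E_{iWl})\le2E_{\rm shift}\sum_{Q:Q\cap W^\circ\ne\emptyset}\{\pi_i(Q,Q^-)+\pi_i(Q,Q^+)\}.$$

Each cell meets the interiors of at most three windows of scale $2^j$, and $\langle u_W,\pi\rangle\le\hat g(\pi)$. Within a block $J$, the bound (A.2) telescopes for either sign:

$$\sum_{Q\subseteq J}\hat g(\pi(Q,Q^\pm))\le\sum_{Q\subseteq J}\phi(Q)-\phi(J).$$

Summing over blocks and averaging over the shift, we obtain

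$$\sum_{W\text{ of scale }2^j}\ \sum_iu_{iW}P_\theta(\mathcal E_{iWl})\le12(\Phi_{j\wedge l}-\Phi_{l+2}).$$

For fixed $k=l-j$, the right-hand sides sum over $j$ to at most $12(|k|+2)\Phi_0$. The result follows from (A.3), since $\sum_k(|k|+2)2^{-|k|/2}<\infty$. $\square$

**Lemma 4.** *Let $\tau=\tau(x,\theta)$ and $D=\operatorname{cost}_g(x)+g([p])+\sum_W\operatorname{ex}_g((\varepsilon_{iW}^2)_i)$.*

*(a) We have $E_\theta\|P_\tau\varepsilon\|^2\le\zeta+CD$.*

*(b) Suppose that $v_W\in[0,\infty)^p$ does not depend on $\theta$, and that $v_{iW}\ge X_{iW}^2$ whenever series $i$ is uncut in $W$. Then for every $G$,*

$$E_\theta\|P_\tau X-F\|^2\le\zeta+C\Big\{\|F-G\|^2+\operatorname{cost}_g(x^G)+D+\sum_W\operatorname{ex}_g(v_W)\Big\}.$$

**Proof.** (a) Let $y$ be row $i$ of $P_\tau\varepsilon$, minus its average. Expand in the Haar basis, noting that $y_W=0$ when $\omega_W(\tau_i)=0$. By the Cauchy–Schwarz inequality and Lemma 2,

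$$\|y\|^2=\langle y,\varepsilon_i\rangle=\sum_{W\text{ dyadic}}y_W\varepsilon_{iW}\le C\|y\|\Big(\sum_W\omega_W(\tau_i)\varepsilon_{iW}^2\Big)^{1/2}.$$

Thus $\|y\|^2\le C\sum_W\omega_W(\tau_i)\varepsilon_{iW}^2$. Sum over $i$ and apply Lemma 3.

(b) By orthogonality,

$$\|P_\tau X-F\|^2=\|P_\tau\varepsilon\|^2+\|F-P_\tau F\|^2\le\|P_\tau\varepsilon\|^2+2\|F-G\|^2+2\|G-P_\tau G\|^2 .$$

Now let $y$ be row $i$ of $G-P_\tau G$. Its jumps lie in $\tau_i'=\tau_i(x+x^G,\theta)$, and it averages to zero on each segment of $\tau_i$. Let $\mathcal U$ be the set of windows in which series $i$ is uncut by $\tau$. For $W\in\mathcal U$ we have $y_W=G_{iW}$. Lemma 1(b), the Cauchy–Schwarz inequality and Lemma 2 give

$$\|y\|^2\le C\sum_{W\in\mathcal U}y_W^2\le C\|y\|\Big(\sum_{W\in\mathcal U}\omega_W(\tau_i')G_{iW}^2\Big)^{1/2}.$$

Since $G=X-\varepsilon-(F-G)$, it follows that

$$\|y\|^2\le C\sum_W\omega_W(\tau'_i)(v_{iW}+\varepsilon_{iW}^2)+C\sum_W(F-G)_{iW}^2 .$$

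Sum over $i$. Apply Lemma 3 with $x+x^G$, once to $v_W$ and once to $(\varepsilon_{iW}^2)_i$. Lemma 1(a) and part (a) bound the remaining terms. $\square$

The next lemma shows that the greedy placement of cuts is competitive with every $G$.

**Lemma 5.** *Let $\tau=\tau^{(b)}$, and let $T$ be the set of change-points of an arbitrary matrix $G$. Then*

$$\sum_t\Gamma(S_t(\tau))+bN(\tau)\le4\sum_t\Gamma(S_t(\tau^G))+2b|T|+24\|F-G\|^2+\sum_{W:W^\circ\cap T\ne\emptyset}e_W+\sum_W(e_W-b)_+ .$$

**Proof.** Put $d_W=\sum_i(F-G)_{iW}^2$, so that $\sum_Wd_W\le24\|F-G\|^2$. Say that $W$ *fires* if cuts are made there, and let $k_W$ be their number.

A series cut at $W$ is *true* if $\tau_i^G\cap W^\circ\ne\emptyset$, and *false* otherwise. Every series cut at $W$ has $X_{iW}^2\ge8\Gamma(k_W)/k_W$. False series have $G_{iW}=0$, so

$$\sum_{i\text{ false}}X_{iW}^2\le2d_W+2\Gamma(k_W)+2e_W.\tag{A.4}$$

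Divide the firing windows into three types.

1. $W^\circ\cap T=\emptyset$. All cut series are false, so the left side of (A.4) is at least $\max\{8\Gamma(k_W),8b\}\ge4\Gamma(k_W)+4b$. Hence $\Gamma(k_W)+b\le d_W+(e_W-b)_+$.
2. $W^\circ\cap T\ne\emptyset$ and at least half the cut series are false. The left side is at least $4\Gamma(k_W)$, so $\Gamma(k_W)\le d_W+e_W$.
3. More than half the cut series are true.

The windows whose interior contains a given time $\eta$ have center $h\lfloor\eta/h\rfloor$ or $h\lceil\eta/h\rceil$. In either family, the center moves by at most $h$ when $h$ is doubled. Each family is therefore a *chain* of nested windows, visited in increasing order.

A new time is used only when $W^\circ$ contains no loaded time, which happens at most once along a chain. Thus

$$N(\tau)\le2|T|+\#\{\text{windows of type 1}\}.\tag{A.5}$$

Fix $r\in[p]$ and follow $\sum_t\min(S_t,r)$ during the sweep. Suppose $W$ fires when the largest load in $W^\circ$ is $M$. The sum then grows by

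$$\min(M+k_W,r)-\min(M,r)\le\min(k_W,r).$$

Every later window of a chain containing $W$ has largest load at least $M+k_W$. So the increments along one chain total at most $r$.

Call $\eta\in T$ *heavy* if $S_\eta(\tau^G)\ge r$, and *light* otherwise. Windows whose interior contains a heavy time contribute at most $2r$ per heavy time.

Any other window of type 3 contributes at most twice its number of true series. Charge each true series $i$ to a pair $(i,\eta)$ with $\eta\in\tau_i^G\cap W^\circ$. Such an $\eta$ is light. A pair is charged at most once in each of the two chains of $\eta$, because series $i$ is no longer uncut in the later windows of that chain. Altogether,

$$\sum_t\min(S_t(\tau),r)\le4\sum_t\min(S_t(\tau^G),r)+\sum_{W\text{ of type 1 or 2}}\min(k_W,r).$$

With $\gamma_{p+1}=0$, we have $\Gamma(s)=\sum_r(\gamma_r-\gamma_{r+1})\min(s,r)$, and the coefficients are nonnegative. The last display therefore holds with $\Gamma$ in place of $\min(\cdot,r)$. Add $b$ times (A.5) and use the bounds for types 1 and 2. $\square$

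**Lemma 6.** *Let $r>1$, and let $V_1,\dots,V_M\ge0$ be independent with $EV_k^r\le1$. There is a random variable $Z\ge0$ with $(EZ^r)^{1/r}\le C_rM^{1/r}$ such that*

$$V(A)\le C_rM^{1/r}|A|^{1-1/r}+Z\quad\text{for all }A\subseteq[M].$$

**Proof.** Let $V_{(j)}$ be the $j$th largest value, $y_j=(2eM/j)^{1/r}$, and $Z=\sum_jV_{(j)}1(V_{(j)}>y_j)$. Then $V(A)\le\sum_{j\le|A|}y_j+Z$, which gives the displayed bound.

We have $EV_{(1)}^r\le M$. For $j\ge2$,

$$P(V_{(j)}>y)\le\binom Mjy^{-rj}\le2^{-j}(y_j/y)^{rj},$$

so $E\{V_{(j)}^r1(V_{(j)}>y_j)\}\le2^{1-j}y_j^r$. Apply Minkowski's inequality. $\square$

**Lemma 7.** *For each $M\ge1$ and each noise class, there are $a>0$ and a noise vector in that class with independent coordinates such that the following holds. If $\mu\in\mathbb R^M$ has one nonzero entry, equal to $\pm a$ with uniform sign and position, then the Bayes risk of estimating $\mu$ from $\mu+\varepsilon$ is at least $c'\sigma^2L(M)$.*

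**Proof.** The $2M$ candidates are at least $\sqrt2a$ apart. The Bayes risk is therefore at least $a^2/2$ times the smallest probability of misidentifying $\mu$.

Under (G), take Gaussian noise and $a^2=\frac12\sigma^2\log(2M)$. By the Cauchy–Schwarz inequality, $P_\mu(A)\le\{P_0(A)e^{a^2/\sigma^2}\}^{1/2}$ for every event $A$. Averaging over the $2M$ disjoint decision regions bounds the success probability by $(2M)^{-1/4}\le2^{-1/4}$.

Under (M), take $a=\sigma(2M)^{1/q}$. Let each noise coordinate be $\pm a$ with probability $1/(4M)$ each, and zero otherwise. If $M=1$, the noise cancels $\mu$ with probability $1/4$. If $M\ge2$, then with probability at least $1/8$ the noise has exactly one nonzero entry, in a different position from that of $\mu$. On this event $\mu$ and $\varepsilon$ are exchangeable and distinct. In both cases, any rule errs with conditional probability at least $1/2$. $\square$

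### A.2 Proof of Theorems 1–3

**Proof of Theorem 1.** Let $\mathcal R$ be the expression in braces in the theorem. Put

$$B^*(b)=\max_m\{B(m)-bm\}=\sum_j(\beta_j-b)_+ .$$

Applying the definition of $\xi$ to the set of centers of the windows with $e_W>b$ gives

$$\sum_W(e_W-b)_+\le B^*(b)+\xi.\tag{A.6}$$

Also, for $m\ge1$ and $\beta_m\le b\le2\beta_m$,

$$B^*(b)\le B(m),\qquad bm\le2B(m).\tag{A.7}$$

The function $g_b(A)=\Gamma(|A|)+b1(A\ne\emptyset)$ is a polymatroid function, and $\operatorname{ex}_{g_b}((\varepsilon_{iW}^2)_i)\le(e_W-b)_+$.

*One sweep is good.* Let $m=N(\tau^G)\vee1$. The grid of gates contains some $b\in[\beta_m,2\beta_m]$. Put $\tilde\tau=\tau^{(b)}$ and $\tilde F=P_{\tilde\tau}X$. By Lemma 5, (A.6) and (A.7),

$$\sum_t\Gamma(S_t(\tilde\tau))+bN(\tilde\tau)\le C\mathcal R .$$

Since $B(N(\tilde\tau))\le bN(\tilde\tau)+B^*(b)$, we also have $\operatorname{pen}(\tilde\tau)\le C\mathcal R$.

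Let $v_{iW}=X_{iW}^2$ if series $i$ is uncut in $W$ at the end of the sweep, and $v_{iW}=0$ otherwise. Each such uncut series was ranked when $W$ was visited. If its rank $j$ exceeded $k$, then $v_{iW}<8\Gamma(j)/j\le8\kappa\gamma_j$. Series of rank at most $k$ remain uncut only if their values total at most $8b$. Hence $v_W\in\mathcal P(8\kappa g_b)$.

Lemma 4(b), applied with $g=8\kappa g_b$ and the indicator matrix of $\tilde\tau$, now yields $\|\tilde F-F\|^2\le C\kappa\mathcal R$.

*Selection.* For any segmentation $\tau$, apply Lemma 4(a) with $g_b$ and $b=\beta_{N(\tau)\vee1}$. By (A.6) and (A.7), there is an absolute constant $C_0$ such that

$$\|P_\tau\varepsilon\|^2\le\zeta+C_0\{\operatorname{pen}(\tau)+\Gamma(p)+\beta_1+\xi\}.\tag{A.8}$$

Fix $K=4C_0+1$. By the definition of $\hat\tau$,

$$\|\hat F-F\|^2+K\operatorname{pen}(\hat\tau)\le\|\tilde F-F\|^2+K\operatorname{pen}(\tilde\tau)+2\langle\varepsilon,\hat F-\tilde F\rangle .$$

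The last term is at most

$$4\|P_{\hat\tau\cup\tilde\tau}\varepsilon\|^2+\tfrac12\|\hat F-F\|^2+\tfrac12\|\tilde F-F\|^2,$$

where the union is taken series by series. Apply (A.8), use $\operatorname{pen}(\hat\tau\cup\tilde\tau)\le\operatorname{pen}(\hat\tau)+\operatorname{pen}(\tilde\tau)$, and rearrange. $\square$

**Proof of Theorem 2.** For $s\le M$,

$$sL(M/s)\le\sum_{j\le s}L(M/j)\le\kappa sL(M/s),$$

with $\kappa=2$ under (G) and $\kappa=q/(q-2)$ under (M). Thus (2) holds, and $\operatorname{pen}(\tau^G)+\Gamma(p)+\beta_1\le C\sigma^2R(G)$. Also $E\zeta\le\sigma^2p$. By Theorem 1, it remains to show that $E\xi\le C\sigma^2L(np)$.

*Case (G).* Suppose $Z\in\mathbb R^k$ satisfies $Ee^{\langle u,Z\rangle}\le e^{\nu\|u\|^2/8}$ for all $u$. With $Y$ an independent standard Gaussian vector,

$$Ee^{\|Z\|^2/\nu}=Ee^{\sqrt{2/\nu}\langle Y,Z\rangle}\le Ee^{\|Y\|^2/4}=2^{k/2}.\tag{A.9}$$

By Lemma 1(a) and duality, any collection of the variables $\varepsilon_{iW}$ satisfies the hypothesis with $\nu=96\sigma^2$. Since $c\ge288$, we have $\Gamma(s)\ge3\nu s\log(ep/s)$. For a fixed family $\mathcal V$ of windows, summing over all choices of the maximizing sets gives

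$$E\exp\Big(\sum_{W\in\mathcal V}\frac{e_W}\nu\Big)\le\Big\{\sum_{s=0}^p\binom ps2^{s/2}e^{-\Gamma(s)/\nu}\Big\}^{|\mathcal V|}\le\Big\{\sum_{s\ge0}(\sqrt2e^{-2})^s\Big\}^{|\mathcal V|}\le e^{|\mathcal V|/4}.$$

A set of $m$ times meets the interiors of at most $\sum_h\min(2m,n/h)\le4m\log(en/m)$ windows. There are at most $(en/m)^m$ such sets, and $B(m)\ge3\nu m\log(en/m)$. Therefore

$$Ee^{\xi/\nu}\le1+\sum_{m=1}^{n-1}(en/m)^{-m}\le2,$$

and so $E\xi\le\nu$.

*Case (M).* Put $r=q/2$. The Marcinkiewicz–Zygmund inequality gives $E|\varepsilon_{iW}|^q\le C_q\sigma^q$. For large enough $c$, Lemma 6 applied across series gives $(Ee_W^r)^{1/r}\le C_q\sigma^2p^{1/r}$.

Fix a scale $h$ and a parity of $v/h$. The corresponding windows are disjoint, so their $e_W$ are independent. There are at most $n/h$ of them, and a set $T$ meets at most $|T|$ of their interiors. By a second application of Lemma 6, for all $T$ simultaneously, the $e_W$ of the windows met by $T$ total at most

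$$C_q\sigma^2(np/h)^{1/r}|T|^{1-1/r}+Z,\qquad\text{where }EZ\le C_q\sigma^2(np/h)^{1/r}.$$

The sums over $h$ are geometric. For large enough $c$, the first terms total at most $B(|T|)$. Hence $E\xi\le C_q\sigma^2(np)^{1/r}$. $\square$

**Proof of Theorem 3.** Gaussian noise with variance a suitable constant multiple of $\sigma^2$ belongs to (M). We use Lemma 7 on disjoint groups of entries, with independent priors and noise, so that the Bayes risks add. All other entries of $F$ are zero. Rounding the group sizes affects only constants, since $L(2x)\le2L(x)$ for $x\ge1$. Put $m=\lfloor N/2\rfloor$.

(a) It suffices to obtain each term of $R(\mathcal F)$ separately. Matrices with constant rows form a $p$-dimensional subspace of $\mathcal F$, which gives the term $p$.

Next, for each $k\le m$, take $s_{2k}$ disjoint groups of $\lfloor p/s_{2k}\rfloor$ entries in column $2k$. The resulting matrix has changes of sparsity $s_{2k}$ at times $2k-1$ and $2k$, so it lies in $\mathcal F$. The Bayes risk is at least a constant times

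$$\sigma^2\sum_{k\le m}s_{2k}L(p/s_{2k})\ge\frac{\sigma^2}2\sum_{\ell=2}^Ns_\ell L(p/s_\ell).$$

The omitted term $s_1L(p/s_1)$ is at most $p$.

Finally, choose $m$ disjoint nonempty sets of odd-numbered columns, each of size at least $n/(2N)$. Let a group consist of all the entries in one such set of columns. The matrix has at most $2m$ change-points, each of sparsity one. This gives the term $(N+1)L(np/(N+1))$.

(b) Use independent Gaussian noise. Let the first row of $F$ have $N$ jumps of size $a$, and let the other rows vanish. Recall that

$$\|P_\tau X-F\|^2=\|F-P_\tau F\|^2+\|P_\tau\varepsilon\|^2 .$$

If the common segmentation misses a change-point, the first term is at least $a^2/2$. Otherwise the range of $P_\tau$ contains a fixed subspace of dimension $(N+1)p$. The loss is therefore at least the minimum of $a^2/2$ and the noise variance times a $\chi^2_{(N+1)p}$ variable. Let $a\to\infty$.

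(c) Use the same $m$ sets of odd-numbered columns. Draw one row with a spike in each set, as in Lemma 7, and let the first $s$ rows of $F$ all equal it. Then $F\in\mathcal F$. The estimate of each of these rows sees only one noisy copy, so its Bayes risk is at least a constant times $\sigma^2mL(n/N)$. Sum over the $s$ rows. $\square$

## B Extension to structured panels

Define $g(\emptyset)=0$ and

$$g(A)=4\sigma^2\{|A|+\min(\Lambda(A),p)+\log n\},\qquad A\ne\emptyset.$$

This is a polymatroid function, since sums and truncations preserve that property. Let $\hat x$ minimize

$$\mathcal L(x)=\operatorname{cost}_g(x)+\sum_W\operatorname{ex}_{2g}(w_W(x)),\qquad w_{iW}(x)=X_{iW}^2\Big(1-\sum_{t\in W^\circ}x_{it}\Big)_+,$$

over $x\in[0,1]^{p\times(n-1)}$, and set

$$\hat F^\Lambda=E_\theta P_{\tau(2\hat x,\theta)}X .$$

The program is a fractional and penalized form of the principle of seeking the simplest segmentation that passes all local tests (Frick et al., 2014). Converting $\hat x$ into a segmentation of comparable cost is a submodular joint replenishment problem, where the rounding of Bosman and Olver (2020) loses a $\log\log$ factor. We do not need that conversion. Lemma 3 applies $\hat g$ to vectors of probabilities, so the loss is controlled by the fractional cost whatever the cost of the sampled segmentations.

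**Proof of Theorem 4.** Minimizing $\mathcal L$ is a linear program with $O(np)$ variables. Its constraints can be separated in polynomial time, by the greedy algorithm for $\hat g$ and by submodular minimization for $\operatorname{ex}_{2g}$. It is therefore solvable in polynomial time (Grötschel et al., 1981). As $\theta$ varies, each series takes at most $n$ segmentations, so the average defining $\hat F^\Lambda$ can be computed exactly.

Put $\Xi=\sum_W\operatorname{ex}_g((\varepsilon_{iW}^2)_i)$. For a single window, (A.9) holds with $\nu=4\sigma^2$. Using $u\le e^u-1$,

$$E\operatorname{ex}_g((\varepsilon_{iW}^2)_i)\le4\sigma^2\sum_{A\ne\emptyset}2^{|A|/2}e^{-g(A)/(4\sigma^2)}\le\frac{4\sigma^2}n(1+2^pe^{-p}).$$

Thus $E\Xi\le16\sigma^2$.

Fix $G$. If $w_{iW}(x^G)\ne0$, then $G_{iW}=0$. Hence $w_{iW}(x^G)\le2(F-G)_{iW}^2+2\varepsilon_{iW}^2$, and Lemma 1(a) gives

$$\mathcal L(\hat x)\le\mathcal L(x^G)\le\operatorname{cost}_g(x^G)+48\|F-G\|^2+2\Xi.\tag{B.1}$$

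If $\tau(2\hat x,\theta)$ leaves series $i$ uncut in $W$, then $\sum_{t\in W^\circ}\hat x_{it}<1/2$. So $v_W=2w_W(\hat x)$ satisfies the hypothesis of Lemma 4(b). Moreover,

$$\operatorname{cost}_{4g}(2\hat x)=8\operatorname{cost}_g(\hat x),\qquad\operatorname{ex}_{4g}(v_W)=2\operatorname{ex}_{2g}(w_W(\hat x)).$$

Jensen's inequality and Lemma 4(b), applied with $4g$ and $2\hat x$, give

$$\|\hat F^\Lambda-F\|^2\le\zeta+C\big\{\|F-G\|^2+\operatorname{cost}_g(x^G)+g([p])+\Xi+\mathcal L(\hat x)\big\}.$$

Finally, $\operatorname{cost}_g(x^G)=\sum_\ell g(\Omega_\ell)$ and $g([p])\le4\sigma^2(2p+\log n)$. Insert (B.1), take expectations using $E\zeta\le\sigma^2p$, and take the infimum over $G$. $\square$
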